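# Exact Context-triggered Control Design for Flat Systems Starting at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-triggered synthesis builds hybrid controllers that enforce a Linear Temporal Logic (LTL) specification while an environment switches the logical context at arbitrary times. The known procedures are sound, but they can fail although a controller exists. We consider plants with bounded states and inputs, and specifications over semialgebraic regions of a compact output workspace. We construct a finite game that must be won if any causal controller exists. Winning it is also sufficient when the plant is flat in this output near its rest states and starts at rest. The resulting closed loop has complete, non-Zeno solutions, and neither a dwell time nor a robustness margin is assumed. Deciding the winner is 2EXPTIME-complete. For plants with a continuous family of linearly stabilizable equilibria covering the workspace, we also compute the supremal robustness margin from these equilibria exactly. Finitely many quadratic control Lyapunov functions achieve every smaller margin.

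## I. INTRODUCTION

A robot that serves external requests must revise its motion whenever a request changes, even in the middle of a maneuver. Nayak, Egidio, Della Rossa, Schmuck and Jungers [1] formalized this as LTL synthesis for a continuous-time plant against a piecewise-constant context signal. Their main theorem [1, Thm. 1] turns a winning strategy in a game built from control Lyapunov functions (CLFs) into a controller whose solutions all satisfy the specification. When that game is lost, nothing follows, and the authors leave this conservatism for future work.

We replace the implication by an equivalence for a class of plants that includes fully actuated first-order systems and, from rest, chains of integrators and fully actuated mechanical systems.

### A. Motivating Example, Challenges and Contributions

**Example.** A robot $\dot y=u$, $u\in[-1,1]^2$, starts in the interior of the unit square. Two closed sides $\mathcal T_1,\mathcal T_2$ are docks. The environment requests $\mathcal T_1$ while a proposition $\mathcal M$ holds, and $\mathcal T_2$ otherwise. The first dock touched must be the one requested just before contact. With $\mathcal F=\neg\mathcal T_1\wedge\neg\mathcal T_2$, this reads
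$$\mathcal F\ \mathsf U\ \Big(\mathcal F\wedge\big[(\mathcal M\wedge\bigcirc(\mathcal T_1\wedge\neg\mathcal T_2))\vee(\neg\mathcal M\wedge\bigcirc(\mathcal T_2\wedge\neg\mathcal T_1))\big]\Big).\tag{1}$$

Let $\mathcal T_1$ be the left side. If $\mathcal T_2$ is the bottom side, the robot can move left under $\mathcal M$ and down otherwise. Then $y_1+y_2$ falls at unit rate, so it docks correctly. If $\mathcal T_2$ is the right side, no controller exists. The game of [1] is lost in both layouts, whichever CLFs are used (Section VII).

**Challenges.** *First*, progress can accumulate across context switches, and whether it does depends on the geometry. *Second*, the environment may be arbitrarily fast, but it cannot switch infinitely often in bounded time. A complete method must exploit this without becoming Zeno itself. *Third*, a plant with inertia must be able to abandon a maneuver at any instant.

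**Contribution.** Our *anchor game* is played on a triangulation of the workspace and does not involve the dynamics. For bounded states and inputs and semialgebraic regions, we prove the following.

1. Winning the game is necessary for every plant. It is sufficient at the rest states of plants that are flat in the sense of Assumption 1 (Theorem 1).
2. Deciding the winner is 2EXPTIME-complete. It takes polynomial time when the formula, the propositions and the output dimension are fixed (Theorem 2).
3. Under a local stabilization hypothesis (Assumption 2), the supremal robustness margin from rest is a computable semialgebraic function. A finite-state controller achieves every smaller margin (Theorem 3).

For plants that satisfy neither assumption, we obtain only the necessary conditions.

### B. Literature Review

Three lines of work are relevant. *First*, certificate-based methods give sufficient conditions. The framework of [1] has since received faster game solvers [2] and a lower layer based on robust predictive control [3]. Certificates are patched along a fixed accepting word in [4]. None of these works proves a converse for the control problem.

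*Second*, abstraction methods are complete in other settings. They are exact for discrete-time controllable linear systems with suitable regions [5]. For sampled nonlinear systems they are complete up to a perturbation of dynamics and labels [6]. Neither result treats a context that switches in continuous time. Planning on workspace cells and then tracking the plan is classical [7], as are its reactive variants [8] and the chaining of Lyapunov funnels [9].

*Third*, Rabinovich and Fattal [10] decide Church synthesis over continuous time. This is the closest exact result we know. Their outputs are discrete signals that jump freely, with no geometry or speed limit.

We borrow from [10] the idea of halving time scales to outpace a non-Zeno opponent. Ticks, and their encoding by priorities, come from timed games [11], [12]. Describing paths by alternating steps to cofaces and faces comes from polyhedral model checking [13]. Our additions are the anchors, the proof that they capture exactly what bounded speed allows, and a smooth realization of strategies.

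## II. PRELIMINARIES

### A. Dynamical Systems

A *control system* $\mathcal S=(X,U,f,h)$ has dynamics $\dot x=f(x,u)$ and output $y=h(x)\in\mathbb R^m$. The state space $X\subset\mathbb R^n$ is open and bounded, $U$ is compact, and $f,h$ are $C^1$ on the ambient spaces. A *solution* is an absolutely continuous curve in $X$ driven by a measurable input in $U$. All outputs are therefore $M$-Lipschitz for one constant $M>0$. In [1], $h$ is the identity.

### B. Linear Temporal Logic

The *workspace* $Y\subset\mathbb R^m$ is compact and semialgebraic. Each state proposition in $\mathtt{AP}_S$ is a semialgebraic subset of $Y$, which defines a labelling $L:Y\to\Sigma=2^{\mathtt{AP}_S}$. These sets are given by quantifier-free formulas in densely encoded rational polynomials.

A *context* is an element of $\mathcal C=2^{\mathtt{AP}_O}$, where $\mathtt{AP}_O$ is the set of observation propositions. As in [1], $\mathfrak D$ is the set of right-continuous maps $\Upsilon:\mathbb R_+\to\mathcal C$ with finitely many switches in each bounded interval.

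**Traces.** Two infinite words are *stutter-equivalent* if both arise from one word by replacing each letter with a positive, finite number of copies.

Suppose $\mathbb R_+$ is partitioned into consecutive intervals $I_0,I_1,\dots$, singletons allowed, and a signal equals $l_i$ on $I_i$. Its *traces* are the words stutter-equivalent to $l_0l_1\cdots$. Passing to a common refinement shows that they do not depend on the partition. A signal *satisfies* a language if it has a trace and all its traces belong to the language.

Only half-open intervals are used in [1], and whenever they suffice, the traces are the same. We allow the others so that a path leaving a closed region still has a trace.

**Automata.** For an LTL formula $\phi$, let $\Phi$ be the set of words whose stutter-equivalent words all satisfy $\phi$. A signal satisfies $\phi$ exactly when it satisfies $\Phi$.

To recognize $\Phi$, translate $\neg\phi$ into a Büchi automaton, close it under stuttering [14], determinize [15] and complement. The result is a deterministic parity automaton $\mathcal A$ with doubly exponentially many states and exponentially many priorities $0,\dots,d$. It accepts when the largest priority seen infinitely often is even.

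More generally, a *task* $(Y,L,\Phi)$ may have any finite $\Sigma$, any $L$ with semialgebraic level sets, and any stutter-closed $\omega$-regular $\Phi\subseteq(\Sigma\times\mathcal C)^\omega$.

### C. Triangulations

Let $K$ be a finite simplicial complex on a vertex set $V$. Its *cells* are nonempty subsets of $V$, and
$$|K|=\Big\{\lambda\in\mathbb R_+^V:\ \sum_v\lambda_v=1,\ \operatorname{supp}\lambda\in K\Big\}.$$
A *triangulation* of a task is a homeomorphism $\theta:|K|\to Y$ such that $L(y)$ depends only on $\operatorname{cell}(y):=\operatorname{supp}\theta^{-1}(y)$. We write $L(\sigma)$ for the label of a cell $\sigma$. By continuity,
$$\operatorname{cell}(y')\supseteq\operatorname{cell}(y)\quad\text{for all }y'\in Y\text{ close enough to }y.\tag{2}$$
In particular, the *stars* $\{y:v\in\operatorname{cell}(y)\}$ form an open cover of $Y$.

**Lemma 1 (known results).**

(a) A semialgebraic triangulation can be computed in doubly exponential time, and in polynomial time for fixed $m$ [16, Thm. 4.5].

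(b) For every $k\ge1$ there is a semialgebraic triangulation *of class* $C^k$, meaning that $\theta$ extends to a $C^k$ map on a neighborhood of $|K|$ [17].

(c) Let $A\subseteq\mathbb R\times\mathbb R^m$ be semialgebraic, with finitely many marked semialgebraic subsets. Then $\mathbb R$ splits into finitely many points and intervals $I$ with the following property. The part of $A$ over $I$ is semialgebraically homeomorphic to the product of $I$ with one fiber, by a map that respects the projection to $I$ and the marked subsets (Hardt's theorem [18, Thm. 9.3.2]).

The objects in (b) and (c) exist over the real algebraic numbers, and their defining properties are first-order. Exhaustive search therefore finds them.

## III. PROBLEM STATEMENT

A *policy* assigns to each $\Upsilon\in\mathfrak D$ a measurable input $u_\Upsilon$ such that $u_\Upsilon(t)$ depends only on $\Upsilon|_{[0,t]}$. From a given initial state, every well-posed causal feedback law, with any memory, induces a policy.

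A policy is *winning from* $x$ if the following hold for every $\Upsilon$: the solution $\xi$ from $x$ exists on $\mathbb R_+$, its output stays in $Y$, and $(L\circ h\circ\xi,\Upsilon)$ satisfies $\phi$.

**Problem 1.** Determine the set $X^*$ of states from which a winning policy exists, and construct such policies.

The problem in [1] asks for some invariant set of winning states, without maximality. Corollary 2 deals with the invariance requirement.

## IV. SYNTHESIS OVERVIEW

We define the game in Section IV-A, translate strategies into motions in Section IV-B, and translate motions into strategies in Section IV-C. The dynamics enter in Section IV-D. The two layers communicate through the following object.

**Definition 1.** A *plan from* $y$ is a uniformly equicontinuous family of paths $r_\Upsilon:\mathbb R_+\to Y$, $\Upsilon\in\mathfrak D$, with $r_\Upsilon(0)=y$. It must be *causal*: if $\Upsilon=\Upsilon'$ on $[0,t)$, then $r_\Upsilon=r_{\Upsilon'}$ on $[0,t]$. It is *winning* if every signal $(L\circ r_\Upsilon,\Upsilon)$ satisfies $\Phi$.

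A winning plan can be *slowed down* by any factor $c>0$. The paths $t\mapsto r_{\Upsilon(c\,\cdot)}(t/c)$ again form a winning plan, because rescaling time does not change traces.

### A. High-Level Logical Synthesis

Fix a task, a triangulation and an automaton $\mathcal A$ for $\Phi$.

**Definition 2.** A position of the *anchor game* is a tuple $(\sigma,v,\kappa,q)$ consisting of a cell, an *anchor* $v\in\sigma$, a context and a state of $\mathcal A$. A round has three steps.

1. Player 0 chooses a cell $\tau\supseteq\sigma$, a *goal* cell $\rho\subseteq\tau$ and an anchor $v'\in\rho$. She may declare a *tick*, and must do so if $v'\ne v$.
2. Player 1 replies with a pair $(\sigma',\kappa')$. It is either an *arrival*, with $\sigma'=\rho$ and any $\kappa'$, or an *interruption*, with $\sigma'=\tau$ and $\kappa'\neq\kappa$. The round contains a *switch* if $\kappa'\ne\kappa$.
3. The automaton reads $(L(\tau),\kappa)(L(\sigma'),\kappa')$ and reaches $q'$. The next position is $(\sigma',v',\kappa',q')$.

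Player 0 wins a play in either of two cases:

- **(W1)** there are infinitely many ticks and $\mathcal A$ accepts;
- **(W2)** there are finitely many ticks and infinitely many switches.

A play from a cell $\sigma$ begins with Player 1 choosing $\kappa$ and $\mathcal A$ reading $(L(\sigma),\kappa)$. The first anchor is any fixed vertex of $\sigma$. The *winning set* $W$ consists of all $y\in Y$ such that Player 0 wins from $\operatorname{cell}(y)$.

Intuitively, a path can enter a larger cell at once, but it needs time to reach a face. While the anchor stays fixed, all maneuvers can be performed ever closer to it, in finite total time. Under (W2) the environment would thus have to be Zeno.

### B. The Top-Down Interface

**Proposition 1.** If $y\in W$, there is a winning plan from $y$. If $\theta$ is of class $C^k$, the paths can be chosen $C^k$, with derivatives of orders $1,\dots,k$ that vanish at $0$ and are bounded uniformly in $t$ and $\Upsilon$.

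*Proof.* Fix $k\geq1$ and a winning strategy. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. Let $\mathbf 1_\sigma$ and $\mathbf 1_v$ denote indicator vectors in $\mathbb R^V$.

Given $\Upsilon$, we build a play together with weights $a(t)\in\mathbb R_+^V$, starting from $a(0)=\theta^{-1}(y)$. The path will be
$$r_\Upsilon(t)=\theta\big(a(t)/\|a(t)\|_1\big).$$

*Construction.* Player 0 makes her first move at time $0$, in context $\Upsilon(0)$. A move is *pending* until we record a reply. She makes her next move at that same instant.

Time is cut into slots $[s_i,s_{i+1}]$ of length $\ell_i$, with $s_0=0$. Put $\ell_i=1$ if $i=0$ or if a tick was declared in $(s_{i-1},s_i]$. Otherwise put $\ell_i=\ell_{i-1}/2$.

Let $(\tau,\rho,v)$ be the move pending after the events at $s_i$. Let $t_1<\dots<t_J$ be the switching times of $\Upsilon$ in $(s_i,s_{i+1})$. Record each of them as an interruption, and let $\tau_j$ be the cell that Player 0 chooses to enter at $t_j$. The rules give $\tau\subseteq\tau_1\subseteq\dots\subseteq\tau_J$. At $s_{i+1}$ proceed as follows.

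- If $J=0$, record an arrival with context $\Upsilon(s_{i+1})$.
- If $J>0$, record an interruption if $\Upsilon$ switches at $s_{i+1}$. Otherwise leave the move pending.

Write $g_i=\mathbf 1_v+\ell_i^k\mathbf 1_\rho$, $\chi_0=\chi((t-s_i)/\ell_i)$ and $\mu_j=s_{i+1}-t_j$. On the slot, define
$$a(t)=(1-\chi_0)\,a(s_i)+\chi_0\,g_i+\ell_i^k\chi_0(1-\chi_0)\mathbf 1_\tau+\sum_{j=1}^J2^{-j}\mu_j^k\,\chi\Big(\frac{t-t_j}{\mu_j}\Big)\mathbf 1_{\tau_j}.\tag{3}$$
An interrupted maneuver is thus never braked. A small added weight keeps it away from its goal.

The $j$-th summand vanishes for $t\le t_j$, so the construction is causal. By induction, $a\ge0$ and $\|a\|_1\ge1$.

*Time diverges.* Every slot records at least one reply and only finitely many. The play is therefore infinite, and Player 0 wins it.

Suppose it had finitely many ticks. Then the $\ell_i$ would eventually halve forever, so the $s_i$ would be bounded. As $\Upsilon\in\mathfrak D$, the play would have finitely many switches, and it would be lost. Hence there are infinitely many ticks. So $\ell_i=1$ infinitely often, $s_i\to\infty$, and (W1) holds.

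*The path follows the play.* We claim that $\operatorname{supp}a$ is the cell of the current position whenever a move is made. We also claim that it is the entered cell strictly between a move and its reply.

By induction, $\operatorname{supp}a(s_i)\subseteq\tau$. If $J=0$, then (3) has support $\tau$ on $(s_i,s_{i+1})$ and support $\rho$ at $s_{i+1}$, since $v\in\rho$. If $J>0$, it has support $\tau$ on $(s_i,t_1]$ and support $\tau_j$ on $(t_j,t_{j+1}]$, where $t_{J+1}=s_{i+1}$. This proves both claims. The accepted word is therefore a trace of $(L\circ r_\Upsilon,\Upsilon)$.

*Derivative bounds.* Equation (3) gives
$$\|a(s_{i+1})-\mathbf 1_v\|_\infty\le2\ell_i^k.$$
If $\ell_i=\ell_{i-1}/2$, no tick has occurred, so slots $i-1$ and $i$ use the same anchor. Hence
$$\|g_i-a(s_i)\|_\infty\le(1+2^{k+1})\,\ell_i^k.$$
This also holds when $\ell_i=1$, because the left side is at most $3$. For $1\le p\le k$, differentiating (3) now gives
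$$\|a^{(p)}(t)\|_\infty\le C\Big(\ell_i^{k-p}+\sum_j2^{-j}\mu_j^{k-p}\Big)\le2C,$$
where $C$ depends only on $k$ and $\chi$.

All derivatives vanish at the ends of each slot, so $a$ is smooth. It stays in the compact set $\{a\in[0,5]^V:\sum_va_v\ge1\}$, on which normalization is smooth. Since $\theta$ is uniformly continuous, the paths $r_\Upsilon$ are uniformly equicontinuous. If $\theta$ is of class $C^k$, the chain rule gives the remaining claims. ∎

### C. The Bottom-Up Interface

An arbitrary winning plan may change cells infinitely often in bounded time, since only its labels are constrained. We handle this by following last exits from cells.

**Proposition 2.** If there is a winning plan from $y$, then $y\in W$.

*Proof.* The cover by stars has a Lebesgue number. By equicontinuity, there are $\eta>0$ and a map $\operatorname{anc}:Y\to V$ such that, for all $\Upsilon$,
$$\operatorname{anc}(r_\Upsilon(s))\in\operatorname{cell}(r_\Upsilon(t))\quad\text{whenever }s\le t\le s+\eta.\tag{4}$$

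*The strategy.* Before round $j$, Player 0 stores a time $t_j$ and a signal $\Upsilon_j\in\mathfrak D$. Write $r_j=r_{\Upsilon_j}$. She maintains two invariants: $\Upsilon_j$ equals the current context on $[t_j,\infty)$, and the current cell is $\sigma=\operatorname{cell}(r_j(t_j))$. Initially $t_0=0$ and $\Upsilon_0$ is constant.

Define the *horizon* $H$ as the largest time, not beyond the first multiple of $\eta$ strictly after $t_j$, such that $L\circ r_j$ is constant on $(t_j,H)$. We have $H>t_j$ because the signal has a trace.

Since $K$ is finite, $r_j$ visits some cell $\tau$ at times arbitrarily close to $t_j$ from the right. Put
$$t'=\sup\{t\in(t_j,H):\operatorname{cell}(r_j(t))=\tau\},\qquad\rho=\operatorname{cell}(r_j(t')).$$
By (2), $\sigma\subseteq\tau$ and $\rho\subseteq\tau$.

Player 0 plays $\tau$ and $\rho$. If $t_j$ is a multiple of $\eta$, she ticks and takes the anchor $\operatorname{anc}(r_j(t_j))$. Otherwise she keeps her anchor and does not tick.

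After an arrival she sets $t_{j+1}=t'$. After an interruption she takes any $t_{j+1}\in(t_j,t')$ at which $r_j$ is in $\tau$. The signal $\Upsilon_{j+1}$ equals $\Upsilon_j$ before $t_{j+1}$ and the new context from then on. Causality preserves the invariants.

*The moves are legal.* No round jumps over a multiple of $\eta$. So the anchor was chosen at the last multiple $s\le t_j$, and by causality it equals $\operatorname{anc}(r_j(s))$. As $t'\le s+\eta$, (4) shows that it belongs to $\rho$.

*The strategy wins.* Suppose $t_j\to\infty$. Then there are infinitely many ticks, and the $\Upsilon_j$ converge to some $\Upsilon\in\mathfrak D$. The word read by $\mathcal A$ is the trace of $(L\circ r_\Upsilon,\Upsilon)$ for the partition $\{t_0\},(t_0,t_1),\{t_1\},\dots$. It is accepted, so (W1) holds.

Suppose instead that the $t_j$ are bounded. Then there are finitely many ticks, and we must show that there are infinitely many switches.

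Otherwise, from some round on, $r_j$ is one fixed path and every reply is an arrival. A round with $t'<H$ leaves the horizon unchanged. Its cell $\tau$ is not visited in $(t',H)$, so it is not chosen again before $H$. Each horizon is thus reached after at most as many rounds as $K$ has cells. Horizons are multiples of $\eta$ or discontinuities of the label, and these times have no finite accumulation point. Hence $t_j\to\infty$, a contradiction. So (W2) holds. ∎

**Corollary 1.** A point lies in $W$ if and only if it has a winning plan. Hence $W$ does not depend on the triangulation. A label-preserving homeomorphism between two tasks with the same $\Phi$ maps one winning set onto the other.

*Proof.* Combine Propositions 1 and 2. A homeomorphism between compact sets is uniformly continuous, so it maps plans to plans. ∎

### D. Constructing the Hybrid Controller

We use the following consequence of differential flatness [19]. It is needed only for slow motions.

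**Assumption 1.** There are $k\ge1$, a neighborhood $\mathcal N$ of $Y\times\{0\}$ in $Y\times\mathbb R^{mk}$, and continuous maps $\alpha:\mathcal N\to X$ and $\beta:\mathcal N\to U$ with the following property. If $r$ is a $C^k$ path whose jet $\mathrm j^kr=(r,\dot r,\dots,r^{(k)})$ stays in $\mathcal N$, then $\alpha(\mathrm j^kr)$ is a solution with input $\beta(\mathrm j^kr)$ and output $r$.

We call $\bar x(y)=\alpha(y,0)$ the *rest state* at $y$.

**Example 1.** Consider $y^{(k)}=g(x)+G(x)u$ with state $x=(y,\dots,y^{(k-1)})$. Suppose the states $(y,0,\dots,0)$, $y\in Y$, lie in $X$ and are equilibria for a continuous input $\bar u(y)\in\operatorname{int}U$. Suppose also that $G$ has rank $m$ there. Then Assumption 1 holds with
$$\beta=\bar u(r)+G^{+}\big(r^{(k)}-g-G\bar u(r)\big),$$
where $G^+$ is the pseudoinverse. The case $k=2$ covers fully actuated mechanical systems. For $k=1$, every state in $Y$ is a rest state.

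We can now state the main result.

**Theorem 1.** Let $\mathcal S$, $Y$, $L$ and $\phi$ be as in Section II, and let $W$ be the winning set of the anchor game.

(i) $h(X^*)\subseteq W$.

(ii) Under Assumption 1, for every $y\in Y$,
$$\bar x(y)\in X^*\iff y\in W,$$
and the winning policy can be chosen with continuous inputs. In particular, if $h$ is the identity, then $X^*=W$.

*Proof.* The outputs of a winning policy are causal and $M$-Lipschitz, so they form a winning plan. Proposition 2 gives (i), and with it the forward implication in (ii).

Let $y\in W$. By Corollary 1 we may use the $C^k$ triangulation of Lemma 1(b). Take the plan of Proposition 1. Since $Y$ is compact and the derivative bounds are uniform, we can slow the plan down until all its jets lie in $\mathcal N$. Define
$$u_\Upsilon(t)=\beta(\mathrm j^kr_\Upsilon(t)).$$
The jet equals $(y,0)$ at time $0$, and at later times it is determined by left derivatives. So this is a policy. Its solution $\alpha(\mathrm j^kr_\Upsilon)$ starts at $\bar x(y)$, exists on $\mathbb R_+$ and has output $r_\Upsilon$. ∎

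**Corollary 2.** Let $h$ be the identity and let Assumption 1 hold. There is a greatest set $Z\subseteq Y$ from each point of which some winning policy keeps the state in $Z$, and this set is computable.

*Proof.* Let $Z_0=Y$, and let $Z_{i+1}\subseteq Z_i$ be the winning set for $\phi\wedge\square Z_i$. By induction, all $Z_i$ are unions of cells of one triangulation, so the sequence stabilizes. By Theorem 1(ii), its limit has the required property. By Theorem 1(i) and induction, every set with this property lies in each $Z_i$. ∎

## V. SYNTHESIS DETAILS: HIGH-LAYER

Computing $W$ has the same worst-case complexity as LTL synthesis in discrete time.

**Theorem 2.** The set $W$ is semialgebraic and can be computed from $Y$, $L$ and $\phi$ in doubly exponential time. The time is polynomial when $m$, $\phi$ and the number of propositions are fixed. Deciding whether a given rational point lies in $W$ is 2EXPTIME-complete.

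*Proof. Upper bound.* Extend each position by the largest priority of $\mathcal A$ seen since the last tick. A round with a tick emits this value, updated by the current round, plus $2$, and then resets it. A round without a tick emits $2$ if it contains a switch, and $1$ otherwise.

With infinitely many ticks, the largest value emitted infinitely often is $2$ plus the largest priority seen infinitely often by $\mathcal A$. With finitely many ticks, it is even exactly when there are infinitely many switches.

We thus obtain an equivalent parity game with priorities at most $d+2$. Its size $N$ is polynomial in the sizes of $K$, $\mathcal C$ and $\mathcal A$. Zielonka's algorithm [20] solves it in time $N^{O(d+1)}$. Lemma 1(a) gives both time bounds.

*Lower bound.* Realizability of an LTL formula $\psi$ with inputs $I$ and outputs $o_1,\dots,o_p$ is 2EXPTIME-hard [21]. We simulate its rounds by a handshake.

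Take $\dot y=u$ with $U=[-2,2]^{p+1}$ and $Y=[-1,1]^{p+1}$. Let $o_i=\{y_i\ge0\}$, $\mathsf{ack}=\{y_{p+1}\ge0\}$ and $\mathtt{AP}_O=I\cup\{\mathsf{req}\}$. Define the following formulas, all of linear size.

- $\mathsf{busy}$: the propositions $\mathsf{req}$ and $\mathsf{ack}$ differ.
- $E$: $\mathsf{busy}$ holds and the context changes in the next step.
- $F$: $\mathsf{busy}$ fails and $\mathsf{ack}$ changes in the next step.
- $\psi'$: $\psi$ holds on the subsequence of letters that directly follow a change of $\mathsf{ack}$.

Put
$$\phi=(\neg F\ \mathsf W\ E)\wedge\big((\square\neg E\wedge\square\Diamond\,\mathsf{busy})\Rightarrow(\square\Diamond\neg\mathsf{busy}\wedge\psi')\big),$$
where $\mathsf W$ is weak until.

Suppose a strategy realizes $\psi$. Whenever the robot is idle and $\mathsf{busy}$ holds, it reads the input. It spends one time unit setting $y_1,\dots,y_p$ to the strategy's answer, and one more changing $\mathsf{ack}$ once. This policy is winning from the origin.

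Suppose instead that the environment has a strategy refuting $\psi$, and that some policy is winning from the origin. Start with $\mathsf{busy}$ true and with the refuting strategy's first input. If the context is held fixed, $\phi$ forces exactly one change of $\mathsf{ack}$. One time unit after that change, toggle $\mathsf{req}$, present the next input, and repeat. The resulting signal lies in $\mathfrak D$. Its trace satisfies $\square\neg E\wedge\square\Diamond\,\mathsf{busy}$ and violates $\psi'$, a contradiction.

By Theorem 1, $0\in W$ if and only if $\psi$ is realizable. ∎

## VI. SYNTHESIS DETAILS: LOW-LEVEL

The controller of Theorem 1 relies on an exact model and may work at arbitrarily small scales. We now determine how much robustness is possible, and obtain it from finitely many local controllers. Flatness is not needed here.

### A. Local Control Policies

**Assumption 2.** There is a continuous map $\bar x:Y\to X$ with $h(\bar x(z))=z$. For every $\delta>0$ there are $R,T>0$ and control laws $u_z$, $z\in Y$, with the following property. From every state within $2R$ of $\bar x(z)$, the law $u_z$ produces a solution on $[0,T]$ whose output stays within $\delta$ of $z$ and whose final state is within $R$ of $\bar x(z)$.

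**Lemma 2.** Let $\bar x:Y\to X$ be continuous with $h(\bar x(z))=z$. Assumption 2 holds in each of the following cases.

(a) Each $\bar x(z)$ is an equilibrium for a continuous input $\bar u(z)\in\operatorname{int}U$, with stabilizable linearization. The $u_z$ can then be taken to be affine feedback laws with quadratic CLFs.

(b) $f(x,u)=\sum_iu_ig_i(x)$, the $g_i$ are smooth and bracket-generating on $X$, and $0\in\operatorname{int}U$.

*Proof.* (a) Let $(A,B)$ be the linearization at $z_*\in Y$. Choose $\Gamma$ and $P\succ0$ with $(A+B\Gamma)^\top P+P(A+B\Gamma)\prec0$. Put $e=x-\bar x(z)$ and $u_z=\bar u(z)+\Gamma e$.

Since $f$ is $C^1$, the ratio $|\dot e-(A+B\Gamma)e|/|e|$ is as small as we like for $z$ near $z_*$ and small $e\neq0$. So $e^\top Pe$ decays exponentially there.

Finitely many such neighborhoods cover $Y$. This gives $|e(t)|\le Ce^{-ct}|e(0)|$ on a ball, with radius and constants independent of $z$. Choose $T$ with $Ce^{-cT}\le1/2$, and then $R$ small enough.

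(b) By the Chow–Rashevskii theorem, the sub-Riemannian distance is continuous [22]. As $\bar x(Y)$ is compact, for small $R$ every state within $2R$ of $\bar x(z)$ can be steered to $\bar x(z)$ in time at most $\min(1,\delta/M)$. Do so, then apply the input $0$, and take $T=1$. ∎

### B. The Optimal Margin

A function $r:\mathbb R_+\to\mathbb R^m$ has *margin* $\varepsilon$ under $\Upsilon$ if every function $\tilde r$ with $\sup_t|\tilde r(t)-r(t)|\le\varepsilon$ stays in $Y$, and every trace of $(L\circ\tilde r,\Upsilon)$ satisfies $\phi$. One may read $\tilde r$ as a measurement. We do not require that it has a trace, but piecewise-constant measurements always do.

A policy has margin $\varepsilon$ if, for every $\Upsilon$, its solution exists on $\mathbb R_+$ and its output has margin $\varepsilon$. By the triangle inequality, changing a function by at most $\delta\le\varepsilon$ reduces its margin by at most $\delta$.

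To express margins as tasks, let $\mathbb B(y,\varepsilon)$ be the closed ball, and put
$$Y_\varepsilon=\{y:\mathbb B(y,\varepsilon)\subseteq Y\},\qquad L_\varepsilon(y)=L(\mathbb B(y,\varepsilon))\subseteq\Sigma.$$
Consider words whose letters are pairs $(S,\kappa)$ with $\emptyset\ne S\subseteq\Sigma$. An *instance* of such a word replaces each letter by a nonempty finite word over $S\times\{\kappa\}$. Let $\hat\Phi$ contain the words whose instances all lie in $\Phi$.

The language $\hat\Phi$ is preserved when the sets $S$ shrink. It is stutter-closed because instances can be padded by repeating letters. It is $\omega$-regular because a Büchi automaton for its complement can guess an instance outside $\Phi$.

Let $W_\varepsilon$ be the winning set of the task $(Y_\varepsilon,L_\varepsilon,\hat\Phi)$, and define
$$\varepsilon^*(y)=\sup\{\varepsilon>0:y\in W_\varepsilon\},\qquad\sup\emptyset=0.$$

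**Lemma 3.** If $r$ stays in $Y_\varepsilon$ and $(L_\varepsilon\circ r,\Upsilon)$ satisfies $\hat\Phi$, then $r$ has margin $\varepsilon$ under $\Upsilon$. The converse holds when $r$ is piecewise constant and right-continuous.

*Proof.* Suppose a measurement has a trace. On a common refinement of the partitions, its word is an instance of a trace of $(L_\varepsilon\circ r,\Upsilon)$, so it lies in $\Phi$.

For the converse, partition time into half-open intervals on which $r$ and $\Upsilon$ are constant. By subdividing these intervals, every instance of the resulting word is realized by a measurement. ∎

**Theorem 3.** Let $\mathcal S$, $Y$, $L$ and $\phi$ be as in Section II.

(i) The function $\varepsilon^*$ is semialgebraic, and a formula for it can be computed.

(ii) No policy from a state $x$ with $h(x)\in Y$ has a margin greater than $\varepsilon^*(h(x))$.

(iii) Let Assumption 2 hold and let $0<\varepsilon<\varepsilon^*(y)$. Then some controller has margin $\varepsilon$ from all states near $\bar x(y)$. It is a finite automaton that reads the contexts and selects one of finitely many laws $u_z$ at a fixed period.

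*Proof.* (i) Apply Lemma 1(c) to $\{(\varepsilon,y):\varepsilon>0,\ y\in Y_\varepsilon\}$, marking the level sets of $(\varepsilon,y)\mapsto L_\varepsilon(y)$. In each piece $I$, solve the anchor game for one algebraic value of $\varepsilon$. By Corollary 1, the trivialization carries its winning set to $W_\varepsilon$ for every $\varepsilon\in I$. This yields a formula for $\{(\varepsilon,y):y\in W_\varepsilon\}$, and quantifier elimination yields one for $\varepsilon^*$.

(ii) Let a policy with outputs $y_\Upsilon$ have margin $\varepsilon$. Take $0<\varepsilon'<\varepsilon$ and put $\eta=(\varepsilon-\varepsilon')/(2M)$.

The staircase $z_\Upsilon$ that equals $y_\Upsilon(j\eta)$ on $[j\eta,(j+1)\eta)$ has margin $\varepsilon'+M\eta$. By Lemma 3, $(L_{\varepsilon'+M\eta}\circ z_\Upsilon,\Upsilon)$ satisfies $\hat\Phi$.

Let $r_\Upsilon$ interpolate linearly between the values $r_\Upsilon(0)=h(x)$ and $r_\Upsilon((j+1)\eta)=y_\Upsilon(j\eta)$. These paths are causal and $M$-Lipschitz, and
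$$\mathbb B(r_\Upsilon(t),\varepsilon')\subseteq\mathbb B(z_\Upsilon(t),\varepsilon'+M\eta).$$
A segment meets a semialgebraic set in finitely many intervals, so $(L_{\varepsilon'}\circ r_\Upsilon,\Upsilon)$ has a trace. The inclusion of balls shows that this signal satisfies $\hat\Phi$. Proposition 2 gives $h(x)\in W_{\varepsilon'}$. Now let $\varepsilon'\to\varepsilon$.

(iii) Choose $\delta>0$ with $y\in W_{\varepsilon+2\delta}$, and take $R,T$ from Assumption 2. Choose $0<\gamma\le\delta/2$ such that $|z-z'|\le3\gamma$ implies $|\bar x(z)-\bar x(z')|\le R$. Let $Z\subseteq Y$ be a finite $\gamma$-net containing $y$.

Consider an auxiliary game played in periods. In period $j$, Player 0 picks $z_j\in Z\cap Y_{\varepsilon+\delta}$, subject to $z_0=y$ and $|z_j-z_{j-1}|\le3\gamma$. Player 1 then spells out a nonempty word of contexts, and each context $\kappa$ produces the letter $(L_{\varepsilon+\delta}(z_j),\kappa)$. Player 0 wins if some period never ends or the produced word lies in $\hat\Phi$.

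She has a winning strategy. By Proposition 1 and Lemma 3, there is a plan from $y$ whose paths have margin $\varepsilon+2\delta$. Slow it down so that it moves at most $\gamma$ in time $T$. She defines $\Upsilon$ by spreading the $j$-th word of Player 1 evenly over $[jT,(j+1)T)$. She picks $z_j$ within $\gamma$ of $r_\Upsilon(jT)$, a point she knows by causality.

These choices are legal. The staircase they form stays within $2\gamma\le\delta$ of $r_\Upsilon$, so it has margin $\varepsilon+\delta$. By Lemma 3, the produced word lies in $\hat\Phi$.

The auxiliary game is finite and $\omega$-regular, so she also has a finite-memory winning strategy [23]. Feed it the actual successive contexts of each period $[jT,(j+1)T)$, and apply $u_{z_j}$ during that period.

Start within $2R$ of $\bar x(y)$. By induction, the state at time $jT$ is within $2R$ of $\bar x(z_j)$. The output therefore stays within $\delta$ of the staircase, which has margin $\varepsilon+\delta$ by Lemma 3. So the output has margin $\varepsilon$. ∎

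Under Assumption 2, $\varepsilon^*(y)$ is thus the supremum of the positive margins achievable from $\bar x(y)$. It is the same for all such plants, and it is an algebraic number when $y$ is rational.

## VII. WORKED EXAMPLES

We return to specification (1).

**The game of [1].** The control graph of [1, Sec. IV-C] lets Player 1 toggle $\mathcal M$ in every round while repeating the state propositions. Each persistent live-group promises progress only while one fixed context persists, so all of them hold vacuously. The play either reaches a dead end of Player 0 or never docks. Player 0 thus loses from the start for every set of CLFs, in both layouts.

**Adjacent docks.** Cut the square along the diagonal that avoids the common corner of the docks. From the far triangle, Player 0 keeps requesting this diagonal with a fixed anchor. In the near triangle, she anchors at the corner and keeps requesting the current dock. She declares no unforced tick until she has docked, and ticks forever afterwards. If Player 1 interrupts forever, (W2) holds. Otherwise she docks correctly and (W1) holds.

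**Opposite docks.** Before docking, Player 1 interrupts exactly those moves whose goal lies in the requested dock. He answers all other moves by an arrival without a switch. No correct docking occurs, so (W1) fails. Consecutive interrupted moves have their anchors in different docks, which are disjoint. Infinitely many switches therefore force infinitely many ticks, so (W2) fails too. By Theorem 1(i), no plant of Section II can satisfy (1) in this layout.

**Shrinking time scales are necessary.** Let $Y=[0,1]$. Require that the robot leaves $[0,1/2]$ and returns to it, at least once, with no context switch in between. Player 0 wins by anchoring at $1/2$ and repeating the excursion without ticking until it succeeds. In contrast, a policy whose excursions all last at least $\eta$ loses to a context that switches every $\eta/2$. This is a geometric counterpart of [10, Ex. 5.2].

## VIII. CONCLUSION

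For flat plants starting at rest, with semialgebraic regions in a compact output workspace, one finite game decides context-triggered LTL synthesis and yields a non-Zeno controller. For plants satisfying Assumption 2, the same game determines the supremal robustness margin from rest.

Some limitations remain. For higher-order plants, exactness does not cover initial states in motion or regions that constrain velocities. The time bound of Theorem 2 concerns the winning set, and does not include computing a smooth triangulation or the margin. We have not implemented the procedure.

## REFERENCES

[1] S. P. Nayak, L. N. Egidio, M. Della Rossa, A.-K. Schmuck, R. M. Jungers, "Context-triggered abstraction-based control design," arXiv:2305.03399, 2023.

[2] A.-K. Schmuck, K. S. Thejaswini, I. Sağlam, S. P. Nayak, "Solving two-player games under progress assumptions," arXiv:2310.12767, 2023.

[3] A. Bahari Kordabad, S. P. Nayak, S. Soudjani, A.-K. Schmuck, "Context-triggered robust MPC for temporal logic specifications," arXiv:2607.01515, 2026.

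[4] R. Zhou, Y. Yuan, H. Chang, Y. Li, Y. Meng, "Patching control Lyapunov barrier functions for temporal logic specifications with bounded controls," arXiv:2606.12768, 2026.

[5] P. Tabuada, G. J. Pappas, "Linear time logic control of discrete-time linear systems," *IEEE Trans. Autom. Control* 51, 2006.

[6] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

[7] G. E. Fainekos, A. Girard, H. Kress-Gazit, G. J. Pappas, "Temporal logic motion planning for dynamic robots," *Automatica* 45, 2009.

[8] H. Kress-Gazit, G. E. Fainekos, G. J. Pappas, "Temporal-logic-based reactive mission and motion planning," *IEEE Trans. Robotics* 25, 2009.

[9] R. R. Burridge, A. A. Rizzi, D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research* 18, 1999.

[10] A. Rabinovich, D. Fattal, "The Church synthesis problem over continuous time," *Log. Methods Comput. Sci.* 21(3), 2025.

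[11] L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga, "The element of surprise in timed games," *CONCUR*, 2003.

[12] K. Chatterjee, T. A. Henzinger, V. S. Prabhu, "Timed parity games: complexity and robustness," *Log. Methods Comput. Sci.* 7(4), 2011.

[13] N. Bezhanishvili, V. Ciancia, D. Gabelaia, G. Grilletti, D. Latella, M. Massink, "Geometric model checking of continuous space," *Log. Methods Comput. Sci.* 18(4), 2022.

[14] G. J. Holzmann, O. Kupferman, "Not checking for closure under stuttering," *SPIN Workshop*, 1996.

[15] N. Piterman, "From nondeterministic Büchi and Streett automata to deterministic parity automata," *LICS*, 2006.

[16] S. Basu, "Algorithmic semi-algebraic geometry and topology: recent progress and open problems," *Contemp. Math.* 453, 2008; arXiv:0708.2854.

[17] W. Pawłucki, "Strict $C^p$-triangulations: a new approach to desingularization," *J. Eur. Math. Soc.* 26, 3863–3909, 2024.

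[18] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[19] M. Fliess, J. Lévine, P. Martin, P. Rouchon, "Flatness and defect of non-linear systems: introductory theory and examples," *Int. J. Control* 61, 1995.

[20] W. Zielonka, "Infinite games on finitely coloured graphs with applications to automata on infinite trees," *Theor. Comput. Sci.* 200, 1998.

[21] R. Rosner, *Modular Synthesis of Reactive Systems*, PhD thesis, Weizmann Institute, 1992.

[22] A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge Univ. Press, 2019.

[23] J. R. Büchi, L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.* 138, 1969.
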